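\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{I}}
\newcommand{\K}{\mathcal K}
\newcommand{\En}{\mathcal E}
\newcommand{\runinhead}[1]{\par\medskip\noindent\emph{#1}\ }

\title{A First-Order Proof of the Posterior Information Budget\\
for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a posterior and its prior undergo the same Gaussian noising, their
relative entropy decreases at a rate equal to the mean squared difference of
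their scores. This relative de Bruijn identity is the central theorem of
\citet{meng2026}, where it is derived from the Fokker--Planck equation under
assumptions on boundary terms and Fisher information. We prove it by taking one
ordinary derivative with the signal and the noise held fixed. The derivative
contains the factor ``likelihood minus its conditional mean,'' and a single
conditional expectation turns it into a negative square. No partial
differential equation, integration by parts, stochastic calculus, or
approximation is used. The only hypothesis is that the relative entropy is
finite at the starting time, and the differential identity then holds at every
later time.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} diffusion models, relative de Bruijn identity,
posterior information budget, smoothed likelihood force, conditional expectation

\section{Introduction}

A diffusion model is conditioned on a measurement $r$ by adding a vector field
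$g_t$ to the score of the noised prior. \citet{meng2026} calls this field the
smoothed likelihood force and measures its effect through the identity
\begin{equation}\label{eq:intro}
-\frac{\dd}{\dd t}\KL\bigl(p_t(\cdot\mid r)\,\|\,p_t\bigr)
=\E_{X_t\mid r}\|g_t(X_t,r)\|^2 .
\end{equation}
With its integrated and measurement-averaged forms, this is Theorem~4.2 of that
paper, the \emph{fixed-measurement posterior information budget}. It is the
paper's main theorem: the results there on reverse-path entropy and accumulated
force energy are its corollaries. We ask how little is needed to prove it.

The usual argument differentiates the two densities at a fixed point of space.
This produces Laplacians, which must be removed by integration by parts against
a density ratio and its logarithm. The behavior of that ratio at infinity must
then be estimated or assumed. Yet the right side of \eqref{eq:intro} contains
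only first derivatives.

Second derivatives can be avoided altogether. Let $L$ be the normalized
likelihood of the clean signal, and let $H_t=\E[L\mid X_t]$. The relative
entropy is the mean of
\[
F_t=L\log H_t-H_t+1,
\qquad\text{and}\qquad
\dot F_t=(L-H_t)\,\frac{\dot H_t}{H_t}.
\]
Here the dot is the time derivative with signal and noise frozen, a device due
to \citet{han2014}. The term $1-H_t$ has mean zero, but it creates the residual
$L-H_t$, which is orthogonal to functions of $X_t$. This removes every part of
$\dot H_t$ except the one that yields $-\|g_t\|^2$.

The paper makes two contributions.
\begin{enumerate}
\item We prove all assertions of the budget theorem in this way. The
calculation consists of the quotient rule and one conditional expectation, and
one estimate justifies every passage to expectations.
\item The same estimate removes the theorem's assumptions on boundary terms and
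Fisher information. The endpoint limits also follow from finite relative
entropy, so no regularity check is needed for individual model classes.
\end{enumerate}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:related}
describes earlier proofs and the ideas we borrow. Section~\ref{sec:budget}
states the results and compares the arguments. Section~\ref{sec:conclusion}
summarizes, and Appendix~\ref{app:proofs} gives the complete proofs.

\section{Background and Problem Setting}\label{sec:background}

\runinhead{Noising and measurements.}
The signal $X_0\in\R^d$ has an arbitrary law $P_0$. The measurement $R$ has a
jointly measurable likelihood $p(r\mid x_0)$ with respect to a sigma-finite
measure, and $p_R(r)=\E\,p(r\mid X_0)$. For $u>0$, set
\[
X_u=a_uX_0+\sqrt{\Delta_u}\,\xi,
\qquad a_u=e^{-u},
\qquad \Delta_u=1-e^{-2u},
\]
where $\xi$ is standard Gaussian and independent of $(X_0,R)$. These are the
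one-time marginals of the Ornstein--Uhlenbeck process. The theorem involves only
these marginals, so we use \emph{the same $\xi$ for every $u$}. The path
$u\mapsto X_u$ is then smooth.

Fix $r$ with $0<p_R(r)<\infty$, a condition that $R$ satisfies almost surely.
Let $p_u$ and $q_u^r$ be the densities of $X_u$ before and after conditioning on
$R=r$, and define
\[
\K_u(r)=\KL(q_u^r\|p_u),
\qquad
g_u(x,r)=\nabla_x\log\frac{q_u^r(x)}{p_u(x)},
\qquad
\En_u(r)=\E_{X_u\mid r}\|g_u(X_u,r)\|^2 .
\]
By Bayes' rule, $g_u(x,r)=\nabla_x\log p(r\mid X_u=x)$.

\runinhead{Conditioning on the noisy state.}
Write $\E_u=\E[\,\cdot\mid X_u]$ for conditional expectation under the prior. We
always use the explicit version
\begin{equation}\label{eq:bayes}
\E_u f(X_0,\xi)
=\frac{\int f(y,z)\,e^{-\|z\|^2/2}\,P_0(\dd y)}
       {\int e^{-\|z\|^2/2}\,P_0(\dd y)},
\qquad
z=\frac{X_u-a_uy}{\sqrt{\Delta_u}}
 =\xi+\frac{a_u}{\sqrt{\Delta_u}}(X_0-y).
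\end{equation}
Thus $z$ is the noise that would carry the candidate signal $y$ to $X_u$.

\runinhead{Likelihood ratios.}
The clean posterior has density $\ell(y)=p(r\mid y)/p_R(r)$ with respect to
$P_0$. Put $L=\ell(X_0)$, so that $L\ge0$ and $\E L=1$. Taking $f=\ell(y)$ in
\eqref{eq:bayes} gives
\[
H_u:=\E_uL=\frac{q_u^r(X_u)}{p_u(X_u)}>0 .
\]
With the nonnegative convex function $\Phi(h)=h\log h-h+1$, we therefore have
\begin{equation}\label{eq:prior-form}
\K_u(r)=\E\,\Phi(H_u),
\qquad
\En_u(r)=\E\bigl[H_u\|g_u(X_u,r)\|^2\bigr].
\end{equation}

\section{Related Work}\label{sec:related}

\runinhead{Proofs from an evolution equation.}
Identity \eqref{eq:intro} is classical. For the heat flow it appears in
\citet{lyu2009}, and it is equivalent to the mismatched-estimation formula of
\citet{verdu2010}. \citet{hirata2012} derive it by integration by parts, and
\citet{yoshida2017} treats Fokker--Planck flows. This is also the route of
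\citet{meng2026}, who checks the boundary assumptions separately for finitely
supported and Gaussian models. \citet[Proposition~1.5]{klartag2024} give a
rigorous heat-flow version for reference measures with a finite fourth moment.
More recently, \citet[Lemma~A.2]{luo2026} obtain an Ornstein--Uhlenbeck version
under finite second moments by reduction to \citet{hirata2012}, and
\citet{dang2026} derive identities of this type by Otto calculus.

\runinhead{Proofs on path space.}
A second family of arguments uses Girsanov theory, together with time reversal
\citep{foellmer1985} or filtering \citep{weissman2010}. \citet{fontbona2016}
obtain the dissipation formula for general diffusions and convex entropies from
the Doob--Meyer decomposition of a backward submartingale. Their likelihood
ratio is evaluated along a diffusion path. Ours is evaluated along a smooth
path, where ordinary calculus applies.

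\runinhead{Frozen noise and other borrowed ideas.}
The closest method is that of \citet{han2014}. They prove the I-MMSE relation
and the classical de Bruijn identity, each for a single input law, by
differentiating on a probability space that does not depend on the noise level.
We take this idea from them. The mean of $F_u$ is the variational objective of
\citet{nguyen2010} at its maximizer, and the orthogonality of $L-H_u$ is the
corresponding first-order condition. Our formula for $g_u$ is a form of
Tweedie's identity \citep{efron2011}, and our use of Young's inequality is the
standard entropy bound for a change of measure. What we add is to differentiate
this variational objective along the frozen-noise path, which handles two laws
at once, and to bound the derivative by the relative entropy itself. We are not
aware of an earlier proof that does so.

\section{The Posterior Information Budget}\label{sec:budget}

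\subsection{The Budget under Finite Relative Entropy}

\begin{theorem}[Posterior information budget]\label{thm:budget}
Let $0<p_R(r)<\infty$, and let $s>0$ satisfy $\K_s(r)<\infty$. Then
$u\mapsto\En_u(r)$ is finite and continuous on $[s,\infty)$, and for every $t>s$,
\begin{equation}\label{eq:budget}
\K_s(r)-\K_t(r)=\int_s^t\En_u(r)\,\dd u,
\qquad
-\frac{\dd}{\dd t}\K_t(r)=\En_t(r).
\end{equation}
If $\K_s(R)<\infty$ almost surely, then, as an identity in $[0,\infty]$,
\begin{equation}\label{eq:average}
\MI(R;X_s)=\MI(R;X_t)+\int_s^t\E\|g_u(X_u,R)\|^2\,\dd u .
\end{equation}
If $\MI(R;X_s)<\infty$, then for every $t>s$,
\begin{equation}\label{eq:average-rate}
-\frac{\dd}{\dd t}\MI(R;X_t)=\E\|g_t(X_t,R)\|^2 .
\end{equation}
\end{theorem}

This contains Theorem~4.2 of \citet{meng2026}, which further assumes that
$\En_u(r)$ is integrable over $[s,t]$ and that boundary terms vanish. In
particular, the derivative formulas hold at every differentiability point
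$t>0$. Indeed, a function differentiable at $t$ is finite at some $s<t$, and the
theorem applies with that $s$.

\begin{corollary}[Total force energy]\label{cor:total}
If $\K_0(r):=\KL(P_0(\cdot\mid r)\|P_0)$ is finite, then
\[
\int_0^\infty\En_u(r)\,\dd u=\K_0(r).
\]
\end{corollary}

This is Corollary~4.6 of \citet{meng2026} without its assumption on endpoint
limits. Both model classes of Lemma~4.3 there have $\K_0(r)<\infty$, so they are
covered with no further work.

\subsection{Comparison with Earlier Proofs}

The Fokker--Planck calculation is itself short once differentiation under the
integral and the vanishing of boundary terms are granted. It uses the evolution
equation and then integrates by parts in the drift and diffusion terms of both
densities. Its counterpart here is the pair of displays \eqref{eq:derivatives}
and \eqref{eq:key}, which start from Bayes' rule and hold for every prior and
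likelihood. The remaining steps of our proof establish the integrability and
continuity that the formal calculation takes for granted, and then average over
$r$. Table~\ref{tab:comparison} lists what the different arguments require.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{4.6cm}
>{\raggedright\arraybackslash}p{4.9cm}
>{\raggedright\arraybackslash}p{5.4cm}@{}}
\toprule
Proof & Main tools & Hypotheses beyond finite divergence\\
\midrule
\citet{meng2026} & Fokker--Planck equation, integration by parts
 & integrable Fisher information, vanishing boundary terms\\
\citet{klartag2024} & heat equation, integration by parts
 & finite fourth moment of the prior\\
\citet{fontbona2016} & time reversal, Girsanov theory, It\^o calculus
 & density regularity, extremality for a martingale problem\\
Appendix~\ref{app:proofs} & quotient rule, conditional expectation, Fubini
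 & none\\
\bottomrule
\end{tabular}
\caption{Ingredients of four proofs of the dissipation identity. The third
covers general diffusions, whereas ours uses the explicit Gaussian kernel.}
\label{tab:comparison}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The posterior information budget follows from the orthogonality of a likelihood
residual to the noisy state. Freezing the noise makes the calculation first
order, and subtracting the likelihood ratio produces the residual. Since nothing
is integrated by parts, no boundary terms arise, and finite relative entropy is
the only hypothesis left.

\appendix
\section{Proofs}\label{app:proofs}

Beyond the basic inequalities and convergence theorems of integration, we use
two textbook facts. Applying one Markov kernel to two laws cannot increase their
relative entropy (data processing). Conditional expectations of a uniformly
integrable family, with respect to arbitrary sigma-fields, are uniformly
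integrable.

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
Until Step~5 we suppress $r$ and write $g_u$ for $g_u(X_u,r)$. A dot denotes
$\dd/\dd u$ with $(X_0,\xi)$ fixed. Define two functions of $X_u$,
\[
v_u=\E_u\bigl[(L-H_u)\,\xi\bigr],
\qquad
b_u=\E_u\bigl[(L-H_u)\|\xi\|^2\bigr].
\]

\emph{Step 1 (quotient rule).}
By \eqref{eq:bayes}, $H_u$ is a weighted average of $\ell$. Its derivative in
any parameter is the covariance, under the same weights, of $\ell$ with the
derivative of the exponent $-\|z\|^2/2$. The gradient of this exponent in the
state $X_u$ is $-z/\sqrt{\Delta_u}$. Since $\dot z=(\xi-z)/\Delta_u$, its time
derivative is $(\|z\|^2-\xi\cdot z)/\Delta_u$, where $\xi$ is constant in the
integral over $y$. Hence
\begin{equation}\label{eq:derivatives}
H_u\,g_u=-\frac{v_u}{\sqrt{\Delta_u}},
\qquad
\dot H_u=\frac{b_u-\xi\cdot v_u}{\Delta_u}.
\end{equation}
Differentiation under the integrals is valid, and the results are continuous in
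$u$, because $\ell\in L^1(P_0)$ and $(1+\|z\|^2)e^{-\|z\|^2/2}$ is bounded.

\medskip
\emph{Step 2 (orthogonality).}
Let $F_u=L\log H_u-H_u+1$. Since $\E_u[L-H_u]=0$, the term $b_u$ drops out of
\begin{equation}\label{eq:key}
\E_u\dot F_u
=\frac{\E_u\bigl[(L-H_u)(b_u-\xi\cdot v_u)\bigr]}{\Delta_uH_u}
=-\frac{\|v_u\|^2}{\Delta_uH_u}
=-H_u\|g_u\|^2 .
\end{equation}

\medskip
\emph{Step 3 (Fubini).}
Put $m_u=\E_u[(L+H_u)\|\xi\|^2]$. Then $|b_u|\le m_u$. As $\E_u[L+H_u]=2H_u$,
Cauchy--Schwarz gives $\|v_u\|\le\E_u[(L+H_u)\|\xi\|]\le\sqrt{2H_um_u}$.
Therefore
\[
\E_u|\dot F_u|
\le\frac{\E_u\bigl[(L+H_u)(|b_u|+\|\xi\|\,\|v_u\|)\bigr]}{\Delta_uH_u}
\le\frac{4m_u}{\Delta_u}.
\]
Apply Young's inequality $hw\le\Phi(h)+e^w$ with $h=H_u$ and $w=\|\xi\|^2/4$.
For $u\ge s$ this yields
\begin{equation}\label{eq:bound}
H_u\|g_u\|^2\le\E_u|\dot F_u|\le\frac{4}{\Delta_s}\,\E_uB_u,
\qquad
B_u:=L\|\xi\|^2+4\Phi(H_u)+4e^{\|\xi\|^2/4}.
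\end{equation}
Since $L$ and $\xi$ are independent, $\E B_u=4\K_u+c_d$, where
$c_d=d+2^{2+d/2}$. The laws $q_u^r,p_u$ are obtained from $q_s^r,p_s$ by noising
for a further time $u-s$, so $\K_u\le\K_s$ by data processing. Thus
$\E|\dot F_u|$ is bounded on $[s,\infty)$.

Moreover, $\E|L\log H_u|=\E|H_u\log H_u|<\infty$ and $\E_uF_u=\Phi(H_u)$, so
$\E F_u=\K_u$. Take expectations in $F_s-F_t=-\int_s^t\dot F_u\,\dd u$. Fubini's
theorem, \eqref{eq:key}, and \eqref{eq:prior-form} give the first identity in
\eqref{eq:budget}.

\medskip
\emph{Step 4 (derivative at every time).}
Let $u_n\to u$ in $[s,\infty)$. By Step~3, $\K_{u_n}\to\K_u$. The nonnegative
variables $B_{u_n}$ therefore converge pointwise to $B_u$ with converging means,
hence in $L^1$ by Scheff\'e's lemma. By \eqref{eq:bound}, the variables
$H_{u_n}\|g_{u_n}\|^2$ are uniformly integrable. They converge pointwise by
Step~1, so $\En_{u_n}\to\En_u$. The second identity in \eqref{eq:budget} now
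follows from the first.

\medskip
\emph{Step 5 (averaging).}
We have $\MI(R;X_u)=\E\,\K_u(R)$ and $\E\|g_u(X_u,R)\|^2=\E\,\En_u(R)$.
Tonelli's theorem applied to $\K_s(R)=\K_t(R)+\int_s^t\En_u(R)\,\dd u$ gives
\eqref{eq:average}. By \eqref{eq:bound},
$\En_u(R)\le4(4\K_s(R)+c_d)/\Delta_s$ for all $u\ge s$. If $\MI(R;X_s)<\infty$,
this bound is integrable, so $u\mapsto\E\,\En_u(R)$ is continuous by dominated
convergence. This proves \eqref{eq:average-rate}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:total}}

\begin{proof}
By Jensen's inequality, $0\le\Phi(H_u)\le\E_u\Phi(L)$, and
$\E\,\Phi(L)=\K_0<\infty$. Hence $\{\Phi(H_u)\}_{u>0}$ is uniformly integrable,
and Theorem~\ref{thm:budget} applies for every $s>0$.

As $u\to\infty$, $z\to\xi$ for each $y$ in \eqref{eq:bayes}. Dominated
convergence gives $H_u\to1$, and so $\K_u\to0$. As $u\to0$, for any bounded
continuous $\psi$,
\[
\E|H_u-L|
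\le\E\bigl|\E_u[L-\psi(X_u)]\bigr|+\E|\psi(X_u)-L|
\le2\,\E|L-\psi(X_u)|
\longrightarrow2\|\ell-\psi\|_{L^1(P_0)}.
\]
Such $\psi$ are dense in $L^1(P_0)$, so $H_u\to L$ in probability and
$\K_u\to\K_0$. Let $s\to0$ and $t\to\infty$ in \eqref{eq:budget} and use
monotone convergence.
\end{proof}

\end{document}
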